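\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}

\title{Noncommutative SOS Lower Bounds at Every Degree\\
for Cliques and Bicliques in Quasirandom Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove lower bounds for the noncommutative (tracial) Sum-of-Squares
relaxations of clique and biclique that hold at every degree and assume
only a bound on the spectral norm. Every $n$-vertex graph with $\pm1$
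adjacency matrix $A$ has an operator clique of size
$\Omega((n/\|A\|)^{1/6})$: a family of projections with this total trace,
orthogonal on non-edges, in a possibly infinite-dimensional tracial von
Neumann algebra. Every $n\times n$ sign matrix with $\|A\|\le cn$, for a
small absolute constant $c$, has an operator biclique of size
$\Omega(n/\|A\|)$. The second bound is tight up to a constant factor
whenever $\|A\|=O(\sqrt n)$, and so in particular for random, Paley and
Hadamard matrices.

The witness is a sum over planar graphs. Its moment matrix factors exactly
along minimum vertex separators, and planarity takes the place of
randomness in all the norm bounds.
\end{abstract}

\section{Introduction}

The largest clique of $G\sim\mathbb G(n,\frac12)$ has size about
$2\log_2n$, but the best upper bounds that we can certify efficiently have
order $\sqrt n$. Much of the evidence that this gap is inherent comes from
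convex relaxations. Feige and Krauthgamer \cite{FK03} proved a lower bound
for the Lov\'asz--Schrijver hierarchy. For the Sum-of-Squares (SOS)
hierarchy, the first polynomial bounds are due to Meka, Potechin and
Wigderson \cite{MPW15} and to Deshpande and Montanari \cite{DM15}.
Raghavendra and Schramm \cite{RS15}, and independently Hopkins, Kothari and
Potechin \cite{HKP15}, reached $\sqrt n/\mathrm{polylog}\,n$ at degree $4$.
Xu, Fu, Qiao and Tao \cite{XFQT26} have since removed the logarithms. Barak
et al.\ \cite{BHK19} obtained $n^{1/2-o(1)}$ at all degrees $o(\log n)$.

These SOS bounds share two restrictions. The first is on the degree, and it
is necessary, since degree $O(\log n)$ computes the clique number of a
random graph exactly. The second is that the graph must be random. Kunisky
and Yu \cite{KY22} proved a degree-$4$ bound of $\Omega(p^{1/3})$ for the
Paley graph, but they also showed that norm estimates of the kind used in
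\cite{BHK19} fail there. Nor are good eigenvalues enough: for every
$\eta>0$, constant-degree SOS certifies the bound $O(n^\eta)$ on a family
of graphs with optimal spectral gap (Proposition~\ref{prop:symp}).

We ask what happens to these restrictions when the variables are no longer
assumed to commute. The resulting \emph{tracial} SOS hierarchy was studied
for this problem by Gribling, de Laat and Laurent \cite{GLL17}, as a bound
on quantum graph parameters. It is a relative of the NPA hierarchy
\cite{NPA08}. Commutative lower bounds carry over to such hierarchies, as
in \cite{HNW16}, but only up to the degree at which they hold. We show that
in the tracial hierarchy both restrictions can be dropped.

\begin{theorem}\label{thm:clique}
There is an absolute constant $c>0$ with the following property. Let $G$ be
any graph on $n\ge2$ vertices, with $\pm1$ adjacency matrix $A$. Then some
tracial von Neumann algebra contains projections $(P_v)_{v\in V(G)}$ such
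that $P_uP_v=0$ for every non-edge $uv$, and
\[
 \sum_v\tau(P_v)\ \ge\ c\,(n/\|A\|)^{1/6}.
\]
Hence the tracial SOS relaxation of the clique number has at least this
value at every degree.
\end{theorem}

When $\|A\|=O(\sqrt n)$ the bound is $\Omega(n^{1/12})$. This covers the
Paley graphs and, with high probability, $\mathbb G(n,\frac12)$. It also
covers the symplectic graph of Proposition~\ref{prop:symp}, whose clique
number is at most $\log_2n+1$. On that graph commutative SOS of degree $28$
proves a bound of $O(n^{1/14})$, which tracial SOS cannot prove at any
degree.

For bipartite graphs we lose only a constant factor. An \emph{operator
biclique of size $k$} in a matrix $A\in\{\pm1\}^{n\times n}$ consists of
projections $P_1,\dots,P_n,P'_1,\dots,P'_n$ in a tracial von Neumann
algebra such that
\begin{equation}\label{eq:biclique}
 P_xP'_y=0\ \text{ whenever }A_{xy}=-1,\qquad
 \sum_xP_x\succeq k,\qquad \sum_yP'_y\succeq k .
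\end{equation}
For an integer $k$, commuting projections satisfying \eqref{eq:biclique}
exist exactly when $A$ has a $k\times k$ submatrix of ones.

\begin{theorem}\label{thm:biclique}
There is an absolute constant $c>0$ such that every
$A\in\{\pm1\}^{n\times n}$ with $\|A\|\le cn$ has an operator biclique of
size $cn/\|A\|$. No operator biclique in $A$ has size greater than $\|A\|$.
\end{theorem}

Thus the optimal size is $\Theta(\sqrt n)$ for \emph{every} sign matrix of
norm $O(\sqrt n)$. For such a matrix, no argument that remains valid for
projections in a tracial algebra can improve the eigenvalue bound on
bicliques by more than a constant factor.

We do not know the best exponent in Theorem~\ref{thm:clique}, or whether
the projections in either theorem can be taken finite-dimensional.
Theorem~\ref{thm:clique} concerns the total trace, and it does not give a
perfect strategy for the quantum clique game. Neither theorem is a lower
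bound for commutative SOS.

Our witness extends the correction of \cite{RS15,HKP15}, and it has the
form of a Mayer expansion restricted to planar graphs. Factoring a moment
matrix along leftmost and rightmost separators is an idea of Barak et al.\
\cite{BHK19}. Their factorization is approximate, while ours is exact.
Traces defined by planar diagrams go back to free probability
\cite{GJS10}, and our induction for positivity is in the spirit of
Bo\.zejko and Speicher \cite{BS94}. The earlier work closest to
Theorem~\ref{thm:biclique} concerns quantum isomorphism, which Man\v cinska
and Roberson \cite{MR20} characterized by planar homomorphism counts. Chan
and Martin \cite{CM24} and Gromada \cite{Gro24} showed that Hadamard graphs
of the same order are quantum isomorphic, so that bicliques in one become
families of projections for another. Those results use the exact identity
$AA^\top=n\,\Id$, whereas we use only a norm bound.

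\subsection{Notation}

The $\pm1$ adjacency matrix of a graph is $1$ on edges, $-1$ on non-edges
and $0$ on the diagonal. We write $J$ for the all-ones matrix, $\|\cdot\|$
for the operator norm and $\succeq$ for the semidefinite order. A tracial
von Neumann algebra is one with a faithful normal state $\tau$ satisfying
$\tau(XY)=\tau(YX)$. Expectations $\E$ and norms $\|\cdot\|_2$ of functions
on finite sets refer to the uniform probability measure. For a tuple
$v=(v_1,\dots,v_j)$ we put $x_v=x_{v_1}\cdots x_{v_j}$.

\subsection{Organization}

Section~\ref{sec:overview} defines the relaxation and the witness, and
checks the linear constraints. Section~\ref{sec:main} proves that the
witness is positive and deduces both theorems. The norm bounds it uses are
proved in Section~\ref{sec:norms}. Appendix~\ref{app} lists the standard
facts that we need and contains two deferred proofs.

\section{Preliminaries and Proof Overview}\label{sec:overview}

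\subsection{Tracial SOS Relaxation for Max Clique}

Let $(x_v)$ be noncommuting self-adjoint variables. The degree-$d$ tracial
relaxation optimizes over linear functionals $\tau$ on polynomials of
degree at most $d$:
\begin{align*}
 \text{maximize}\quad&\textstyle\sum_v\tau(x_v)\\
 \text{subject to}\quad&\tau(1)=1,\qquad \tau(p^*p)\ge0,\qquad
 \tau(pq)=\tau(qp),\\
 &\tau((x_v^2-x_v)p)=0,\qquad
 \tau(x_ux_vp)=0\ \text{ for all non-edges }uv,
\end{align*}
where $p,q$ range over all polynomials for which the expressions are
defined. The moments of projections that are orthogonal on non-edges are
feasible for every $d$. We construct such projections with prescribed
second moments.

\begin{theorem}[Weighted form of Theorem~\ref{thm:clique}]\label{thm:formal}
Let $B\ge1$, and let $W$ be a symmetric $n\times n$ matrix with zero
diagonal and entries in $[0,B+1]$. Suppose that $\gamma=\|W-J\|/n\le1$. If
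$0<k\le12^{-28}B^{-18}\gamma^{-1/6}$, then there are projections
$P_1,\dots,P_n$ in a tracial von Neumann algebra with
\[
 \tau(P_v)=k/n,\qquad \tau(P_uP_v)=(k/n)^2\,W_{uv}\quad(u\ne v).
\]
Moreover $P_uP_v=0$ whenever $u\ne v$ and $W_{uv}=0$.
\end{theorem}

Theorem~\ref{thm:clique} is the case $W=J+A-\Id$ and $B=1$, since
$\|A-\Id\|\le\min(n,2\|A\|)$. Other edge densities are covered as well. For
a $D$-regular graph whose nontrivial eigenvalues are at most $\Lambda$ in
absolute value, take $W$ to be $n/D$ times the $0/1$ adjacency matrix. This
gives $k=\Omega((D/n)^{18}(D/\Lambda)^{1/6})$.

\subsection{The Commutative Witnesses}

This subsection and the next are motivation only. Put $\lambda=k/n$. Up to
constants, the witness of \cite{MPW15,DM15} gives a set $S$ the moment
$\lambda^{|S|}\prod_{\{u,v\}\subseteq S}(1+A_{uv})$. Expanded, this is a
sum over all graphs with vertex set $S$. It is not positive when
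$k\gg n^{1/3}$, and Raghavendra and Schramm \cite{RS15} repair it on
$4$-cliques by a term proportional to $\sum_w\prod_{v\in S}A_{wv}$. In
graphical terms they add a star whose center $w$ is summed over. That star
consists of two copies of the path $u,w,v$ glued at $w$, and it supplies
the diagonal term needed to complete a square. Pseudocalibration
\cite{BHK19} completes all such squares approximately, by summing over all
graphs up to a given size.

\subsection{The Obstacle at Unbounded Degree}

A witness for all degrees cannot be truncated in this way. The full sum is
also unusable, because there are $2^{\Theta(N^2)}$ graphs on $N$ vertices,
and because $\|A\|$ alone does not control their values well enough. We
need a class of graphs with three properties: it is closed under cutting
and gluing, it has only $2^{O(N)}$ members on $N$ vertices, and the value
of each member decays exponentially in $N$.

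Without commutativity the variables of a monomial have only a cyclic order,
so we can ask for graphs drawn in a disk. Planarity gives the first two
properties but not the third. For example, $N$ summed vertices that are all
adjacent to the same two vertices contribute about $k^N$ when those two
have equal labels. We therefore also forbid pieces attached at fewer than
three vertices. This restriction turns out to survive gluing.

\subsection{The Planar Witness}

Fix a finite label set $\Omega$, numbers $B\ge1$ and $k>0$, and a symmetric
matrix $F\in[-1,B]^{\Omega\times\Omega}$. Put $W=J+F$ and
$\lambda=k/|\Omega|$.

\begin{definition}
A \emph{diagram} with $j$ legs is a finite simple graph $\alpha$ with a map
$\rho:[j]\to V(\alpha)$, not necessarily injective. The vertices in the
image of $\rho$ are \emph{roots}, and the others are \emph{internal}. We
require two conditions.
\begin{itemize}
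\item[(P)] Mark $j$ points in clockwise order on the boundary of a disk.
The graph can be drawn inside the disk, together with a curve (a
\emph{leg}) from the $i$th point to $\rho(i)$ for each $i$, without
crossings.
\item[(C)] Every nonempty set of internal vertices has at least three
neighbors outside itself.
\end{itemize}
Diagrams are taken up to isomorphisms that preserve $\rho$. The drawing is
not part of the data.
\end{definition}

The \emph{value} at $v\in\Omega^j$ of a diagram with $N$ vertices is
\[
 \alpha(v)=\lambda^{N}
 \sum_{\substack{\phi:V(\alpha)\to\Omega\\ \phi(\rho(i))=v_i\ \forall i}}
 \ \prod_{ab\in E(\alpha)}F_{\phi(a)\phi(b)} .
\]
The labelings $\phi$ need not be injective. Let $f_\alpha$ be the average
of the product over the labels of the internal vertices, regarded as a
function of the labels of the roots. If there are $r$ roots and $I$
internal vertices, then
\begin{equation}\label{eq:avg}
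 \alpha(v)=\lambda^rk^If_\alpha
\end{equation}
when $v$ gives each root a single label, and $\alpha(v)=0$ otherwise.

\begin{definition}[Planar witness]
For $v\in\Omega^j$, set $\tau(x_v)=\sum_\alpha\alpha(v)$, where $\alpha$
ranges over all diagrams with $j$ legs.
\end{definition}

\begin{proposition}\label{prop:linear}
Suppose that these sums converge absolutely. Then $\tau(x_v)$ is invariant
under rotation and reversal of $v$. For $u,v\in\Omega$,
\[
 \tau(1)=1,\qquad\tau(x_v)=\lambda,\qquad
 \tau(x_ux_v)=\lambda\mathbf 1[u=v]+\lambda^2W_{uv}.
\]
If $W_{uv}=0$, then $\tau(x_ux_vp)=\mathbf 1[u=v]\,\tau(x_up)$ for every
polynomial $p$.
\end{proposition}

\begin{proof}
The invariance follows by rotating and reflecting the disk. By (C), a
diagram with at most two legs has no internal vertex, which gives the three
formulas.

For the last claim let $p$ be a monomial. The diagrams with
$\rho(1)=\rho(2)$ are obtained by doubling the first leg of a diagram with
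one leg fewer. They contribute $\mathbf 1[u=v]\,\tau(x_up)$. If
$\rho(1)\ne\rho(2)$, then adding or deleting the edge $\rho(1)\rho(2)$
preserves (C). It also preserves (P), since the edge can be drawn alongside
the two legs. These diagrams therefore fall into pairs, and the sum over
each pair has the factor $1+F_{uv}=0$.
\end{proof}

It remains to prove convergence and positivity. We will write the moment
matrix as $\sum_mL_mQ_mL_m^\top$, where $m$ is the size of a minimum
separator. For large $m$ the matrix $Q_m$ need not be close to diagonal.
However, planarity arranges its $m$ coordinates along a line with only weak
interactions, and this lets us prove $Q_m\succeq0$ one coordinate at a
time.

\section{Proof of the Main Results}\label{sec:main}

A \emph{shape} is a diagram whose legs are divided into a left arc and a
right arc, each numbered from top to bottom. Let $U$ and $V$ be the sets of
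roots of the left and of the right legs. We regard the value of a shape as
a matrix, with rows indexed by the labels of the left legs and columns by
those of the right legs. The mirror image of $\alpha$ is denoted
$\alpha^\top$.

A \emph{separator} is a set of vertices that meets every $U$--$V$ path,
including the one-vertex paths in $U\cap V$. A \emph{linkage} is a largest
family of disjoint $U$--$V$ paths, each meeting $U$ only in its first
vertex and $V$ only in its last. By Menger's theorem, a minimum separator
consists of one vertex from each path of a linkage.

\begin{definition}
A \emph{middle shape} of order $m$ has $m$ left legs with distinct roots,
$m$ right legs with distinct roots, and a linkage of size $m$. If it has
$N$ vertices, its \emph{excess} is $e=N-m$.

A \emph{left shape} of order $m$ has $m$ right legs with distinct roots,
and satisfies three conditions: $V$ spans no edge, $V$ is the only
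separator with at most $m$ vertices, and every vertex outside $V$ is joined
to $U$ by a path avoiding $V$.
\end{definition}

\paragraph{Parameters.}
We call $(F,k)$ \emph{admissible} if there are $K\ge1$ and
$0<\delta\le12^{-28}B^{-15}$ such that
\begin{align}
 |\alpha(v)|&\le K^j\delta^N
 &&\text{for all diagrams with $j$ legs and $N$ vertices, and all $v$,}
 \label{eq:A1}\\
 \|\lambda^{-m}\mu\|&\le B^{3N}\delta^{N-m}
 &&\text{for all middle shapes of order $m$ with $N$ vertices.}
 \label{eq:A2}
\end{align}
We assume admissibility until Section~\ref{sec:finish}. By
Lemma~\ref{lem:count}, at most $12^{3N+2j+1}$ diagrams have $j$ legs and at
most $N$ vertices. Hence
\begin{equation}\label{eq:growth}
 \sum_\alpha|\alpha(v)|\le24\,(144K)^j\qquad(v\in\Omega^j),
\end{equation}
and all the series below converge absolutely.

\subsection{Factoring the moment matrix}

Let $\sigma,\sigma'$ be left shapes and $\mu$ a middle shape, all of order
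$m$. To \emph{glue} them, identify the $i$th right root of $\sigma$ with
the $i$th left root of $\mu$, and the $i$th right root of $\mu$ with the
$i$th left root of $\sigma'^\top$. Only the left legs of $\sigma$ and the
right legs of $\sigma'^\top$ are kept.

\begin{lemma}\label{lem:glue}
Gluing is a bijection from the triples $(\sigma,\mu,\sigma')$, of all
orders $m\ge0$, to the set of shapes.
\end{lemma}

\begin{proof}
\emph{Extreme separators.} Fix a shape $\alpha$ and a linkage in it, of
size $m$. Given minimum separators $S_1$ and $S_2$, let $S_0$ contain the
earlier of their two vertices on each path of the linkage. We claim that
$S_0$ is a separator. Suppose that a $U$--$V$ path avoids $S_0$, and let
$a$ be its first vertex in $S_1\cup S_2$, say $a\in S_1$. Then $a$ comes
strictly after $S_2$ on its linkage path. Switching to that path at $a$, we
get from $U$ to $V$ while avoiding $S_2$, a contradiction. Hence there is a
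leftmost minimum separator $S$, which on each path comes no later than any
other. Likewise there is a rightmost one, $S'$.

Let $\cL$ be the set of vertices joined to $U$ by a path avoiding $S$, and
let $\cR$ be the set of vertices joined to $V$ by a path avoiding $S'$. In
any linkage, the vertices before $S$ lie in $\cL$, and those after $S$ lie
outside $\cL\cup S$. So no other minimum separator is contained in
$\cL\cup S$, and $S$ does not depend on the linkage. It also follows that
$S'\cap\cL=\emptyset$, and symmetrically $S\cap\cR=\emptyset$. Since $S'$
is a separator, $\cL$ and $\cR$ are disjoint and no edge joins them.

Choose a leg at each end of each path of a linkage. By (P), the paths have
the same top-to-bottom order on the left as on the right. We use this order
to number $S$ and $S'$. The numbering does not depend on the choices,
because the part of one linkage before $S$ and the part of another after
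$S$ together form a linkage, and similarly for $S'$.

\emph{Cutting.} Let $\sigma$ be the graph induced on $\cL\cup S$, without
the edges inside $S$. Define $\sigma'^\top$ in the same way from
$\cR\cup S'$, and let $\mu=\alpha-\cL-\cR$. These graphs partition the
edges of $\alpha$. Each satisfies (P), since the parts of a linkage outside
it serve as its new legs. Each satisfies (C), since its internal vertices
are internal in $\alpha$ and keep all their edges. The linkage shows that
$\mu$ is a middle shape. A separator of $\sigma$ is a separator of $\alpha$
contained in $\cL\cup S$, so it equals $S$ if it has at most $m$ vertices.
Thus $\sigma$ is a left shape, and so is $\sigma'$. Gluing the three pieces
returns $\alpha$.

\emph{Gluing.} Conversely, let $\alpha$ be glued from any triple of order
$m$, along vertex sets $S$ and $S'$. It is simple, because $\sigma$ has no
edge inside $S$ and $\sigma'^\top$ has none inside $S'$. To verify (P),
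place the three disks side by side and contract the joined legs. The
linkages of the pieces concatenate to $m$ disjoint $U$--$V$ paths, so $S$
and $S'$ are minimum separators.

To verify (C), let $Y$ be a nonempty set of internal vertices of $\alpha$.
If $Y$ avoids $S\cup S'$, apply (C) to its intersection with a piece that
it meets. Otherwise we may assume that $Y$ contains some $w\in S$. There
are two paths in $\sigma$ from $w$ to $U$ that share only $w$. Indeed, if
there were not, Menger's theorem would give a set of at most one vertex,
not containing $w$, that separates $w$ from $U$. Replacing $w$ by this set
in $S$ would give a second separator of $\sigma$ with at most $m$ vertices.
The linkage supplies a third path, from $w$ to $V$, which meets $\sigma$
only in $w$. All three paths end at roots, so they leave $Y$, and they do
so at three distinct vertices.

Finally, the leftmost minimum separator $S_0$ of $\alpha$ comes no later
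than $S$, so it lies in $\sigma$. It is a separator of $\sigma$, since a
path from $U$ to $S$ avoiding $S_0$ could be continued to $V$ along the
linkage. Hence $S_0=S$ and $\cL=V(\sigma)\setminus S$. The numbering of $S$
is the given one, by (P) for $\sigma$. The same holds on the right, so
cutting $\alpha$ returns the original triple.
\end{proof}

The glued shape has value $\lambda^{-2m}\sigma\mu\sigma'^\top$, because
each of the $2m$ identifications removes one factor of $\lambda$. Let
$L_m=\lambda^{-m}\sum_\sigma\sigma$ and $Q_m=\sum_\mu\mu$, summing over
left and middle shapes of order $m$. The rows of $L_m$ are indexed by
tuples of all lengths, and a row of length $s$ uses the left shapes with
$s$ left legs. Lemma~\ref{lem:glue} gives, for all tuples $u$ and $v$,
\begin{equation}\label{eq:LQL}
 \tau(x_u^*x_v)=\sum_{m\ge0}(L_mQ_mL_m^\top)(u,v).
\end{equation}
Only finitely many $m$ contribute to each entry.

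\subsection{Proving that $Q_m\succeq0$}

\begin{theorem}\label{thm:Q}
If $(F,k)$ is admissible, then $Q_m\succeq0$ for every $m$.
\end{theorem}

\begin{proof}
By (C), $Q_0=1$ and $Q_1=\lambda(\Id+\lambda F)$. Applying \eqref{eq:A2} to
a single edge gives $\|\lambda F\|\le1$. So let $m\ge2$.

Write $u_i$ and $v_i$ for the left and right roots of a middle shape. Its
linkage joins $u_i$ to $v_i$. Call $i$ \emph{fixed} if $u_i=v_i$, and say
that there is a \emph{break} at $i$ if both $i$ and $i+1$ are fixed. Adding
or deleting an edge $u_iu_{i+1}$ or $v_iv_{i+1}$ gives another middle
shape. Call a middle shape \emph{bare} if it has none of these edges.

Summing over these optional edges multiplies the $(w,w')$ entry of a bare
shape by $W_{w_iw_{i+1}}W_{w'_iw'_{i+1}}$ for each $i<m$ that is not a
break. At a break the two edges coincide, so there is only the factor
$W_{w_iw_{i+1}}$, and the entry vanishes unless
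$(w_i,w_{i+1})=(w'_i,w'_{i+1})$. Let $D$ be the diagonal matrix with
entries $\prod_{i<m}W_{w_iw_{i+1}}\ge0$. Define $D_\mu$ in the same way,
omitting the breaks of $\mu$ from the product. Then
\[
 Q_m=\lambda^mD^{1/2}ZD^{1/2},\qquad
 Z=\sum_{\mu\text{ bare}}D_\mu^{1/2}(\lambda^{-m}\mu)D_\mu^{1/2}.
\]

At a break, the legs of $u_i$ and $u_{i+1}$ cut the disk into three
regions. The middle region contains no vertex by (C), and in a bare shape
it contains no edge. So a bare shape is a disjoint union of bare shapes
without breaks, which occupy consecutive intervals of $[m]$. In the piece
on $[a,b]$, the index $a$ is fixed if $a>1$, and the index $b$ is fixed if
$b<m$. Conversely, any such pieces can be stacked. Let $C_{[a,b]}$ be the
sum of $D_\mu^{1/2}(\lambda^{-\ell}\mu)D_\mu^{1/2}$ over the possible
pieces $\mu$ on $[a,b]$, where $\ell=b-a+1$. This matrix is symmetric, by
reflection, and $C_{[a,a]}=\Id$. Then $Z=Z_m$, where $Z_0=1$ and
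\begin{equation}\label{eq:rec}
 Z_b=Z_{b-1}\otimes\Id+\sum_{\ell=2}^bZ_{b-\ell}\otimes C_{[b-\ell+1,b]} .
\end{equation}

Consider a piece of order $\ell\ge2$ and excess $e$. No two consecutive
indices are fixed, so $e\ge\lfloor\ell/2\rfloor\ge\ell/3$. The piece thus
has at most $4e$ vertices and at most $6e$ legs, and there are at most
$12^{25e}$ such pieces. By \eqref{eq:A2}, each contributes a matrix of norm
at most $(2B)^{\ell}B^{12e}\delta^e\le(8B^{15}\delta)^e$. Since
$12^{25}\cdot8B^{15}\delta\le1/128$,
\[
 \|C_{[a,b]}\|\le\sum_{e\ge\ell/3}128^{-e}
 \le64^{-\ell/3}\sum_{e\ge1}2^{-e}=4^{-\ell}.
\]
We now prove by induction that
$Z_b\succeq\frac12Z_{b-1}\otimes\Id\succeq0$. The hypothesis for smaller
indices gives
$0\preceq Z_{b-\ell}\otimes\Id^{\otimes\ell}\preceq
2^{\ell-1}Z_{b-1}\otimes\Id$. Hence \eqref{eq:rec} yields
\[
 Z_b\succeq\Big(1-\sum_{\ell\ge2}4^{-\ell}2^{\ell-1}\Big)Z_{b-1}\otimes\Id
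 =\tfrac34\,Z_{b-1}\otimes\Id .\qedhere
\]
\end{proof}

\subsection{From moments to operators}

\begin{theorem}\label{thm:ops}
If $(F,k)$ is admissible, then the planar witness is the joint moment
functional of self-adjoint elements $(X_v)_{v\in\Omega}$ of a tracial von
Neumann algebra, with $\|X_v\|\le144K$. If $u\ne v$ and $W_{uv}=0$, then
$X_uX_v=0$. If $W_{vv}=0$, then $X_v$ is a projection.
\end{theorem}

\begin{proof}
By \eqref{eq:LQL} and Theorem~\ref{thm:Q}, $\tau(p^*p)\ge0$ for every $p$.
Proposition~\ref{prop:linear}, the bound \eqref{eq:growth} and
Lemma~\ref{lem:gns} now provide the operators. If $W_{uv}=0$, then
$p=x_ux_v-\mathbf 1[u=v]x_u$ satisfies $\tau(pp^*)=0$ by
Proposition~\ref{prop:linear}. The trace is faithful, so $p(X)=0$.
\end{proof}

\subsection{Proof of the Main Theorems}\label{sec:finish}

\begin{proof}[Proof of Theorem~\ref{thm:formal}]
Take $\Omega=[n]$ and $F=W-J$. By Lemma~\ref{lem:adm}, \eqref{eq:A1} and
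\eqref{eq:A2} hold with $\delta=kB^3\gamma^{1/6}\le12^{-28}B^{-15}$. Apply
Theorem~\ref{thm:ops}, and read off the first two moments from
Proposition~\ref{prop:linear}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:biclique}]
For the upper bound, assume \eqref{eq:biclique} with $k>0$, and put
$P=\sum_xP_x$ and $P'=\sum_yP'_y$. By Cauchy--Schwarz,
\[
 k\sqrt{\tau(P)\tau(P')}\le\tau(PP')=\sum_{x,y}A_{xy}\tau(P_xP'_y)
 \le\|A\|\sqrt{\tau(P)\tau(P')}.
\]

For the lower bound, let $\eps=12^{-14}$ and $c=\eps^5$. Put
$\gamma=\|A\|/n$, so that $n^{-1/2}\le\gamma\le\eps^5$, and put
$k=\eps^4/\gamma\ge1/\eps$. Call a row or column of $A$ \emph{bad} if its
sum exceeds $\eps n$ in absolute value, and \emph{good} otherwise. At most
$\gamma^2n/\eps^2\le\eps n$ rows are bad, and likewise for columns. Replace
the bad rows and columns by zeros to get $A'$. Then $\|A'\|\le\gamma n$,
and all row and column sums of $A'$ are at most $2\eps n$ in absolute
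value.

We give each row and column two labels, one for each sign. Let
$\Omega=\{\mathrm{row},\mathrm{col}\}\times[n]\times\{\pm1\}$, and let $F$
be the symmetric matrix with
\[
 F_{(\mathrm{row},x,s),(\mathrm{col},y,s')}=ss'A'_{xy}
\]
and with zeros between labels of the same kind. We may take $B=1$, and
$\|F\|\le\gamma|\Omega|$. A diagram has value zero if it is not bipartite.
It also has value zero if some internal vertex has odd degree, as we see by
flipping the sign in the label of that vertex. By (C), every remaining
diagram is bipartite with all internal degrees at least $4$.

Lemma~\ref{lem:even}(b) now gives \eqref{eq:A2} with
$\delta=k\gamma=\eps^4$. Lemma~\ref{lem:even}(a) gives the pointwise bound
$|f_\alpha|\le|\Omega|^{r/2}\gamma^I$. Since
$\lambda|\Omega|^{1/2}\le k\gamma$, formula \eqref{eq:avg} gives
\eqref{eq:A1} with $K=1$. So Theorem~\ref{thm:ops} provides operators $X_v$
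of norm at most $144$.

For a good row $x$, let $P_x$ be the support projection of
$X_{(\mathrm{row},x,+1)}$. For a bad row let $P_x=0$. Define $P'_y$
similarly for the columns. Then $P_xP'_y=0$ whenever $A_{xy}=-1$. Let $g$
be the indicator of the labels $(\mathrm{row},x,+1)$ with $x$ good. Then
$\E g\ge1/8$, and all entries of $Fg$ are at most $\eps|\Omega|$ in
absolute value. By Lemma~\ref{lem:sum},
\[
 144\sum_xP_x\ \succeq\ \sum_vg(v)X_v\ \succeq\ \frac k8-\frac k{144}
 \ \succeq\ \frac k{10}.
\]
The same argument applies to the columns, and $k/1440\ge c/\gamma$.
\end{proof}

\section{Norm Bounds for Planar Diagrams}\label{sec:norms}

Throughout this section $0<\gamma\le1$ and $\|F\|\le\gamma|\Omega|$. For a
middle shape $\mu$ of order $m$ and excess $e$, put
\[
 T_\mu=k^{-e}\lambda^{-m}\mu .
\]
An entry of $T_\mu$ is $|\Omega|^{-e}$ times a sum over labelings of
products of entries of $F$. We first remove the parts of $\mu$ that factor
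out of this matrix. Call $\mu$ \emph{reduced} if neither $U$ nor $V$ spans
an edge and every vertex of $U\triangle V$ has degree at least two. A
reduced shape of excess zero has $T_\mu=\Id$.

\begin{lemma}\label{lem:peel}
Let $\mu$ be a middle shape with $N$ vertices and excess $e$. There is a
reduced middle shape $\nu$, of excess $e'\le e$, with
$\|T_\mu\|\le B^{3N}\gamma^{e-e'}\|T_\nu\|$. It is a subgraph of $\mu$, and
its internal vertices are internal in $\mu$ with the same degrees.
\end{lemma}

\begin{proof}
An edge inside $U$ or inside $V$ multiplies $T_\mu$ by a diagonal matrix of
norm at most $B$, and we delete it. Suppose next that $u_i\notin V$ has
degree one. Its neighbor is the next vertex on its linkage path. We delete
$u_i$ and extend its leg to that neighbor. The result is a middle shape
$\mu'$ of excess $e-1$, and $T_\mu$ is obtained from $T_{\mu'}$ by applying
$F/|\Omega|$ to the $i$th coordinate of the row index. Hence
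$\|T_\mu\|\le\gamma\|T_{\mu'}\|$. Right roots are treated in the same way.
Repeat these steps as long as possible, noting that $\mu$ has at most $3N$
edges.
\end{proof}

To study a reduced shape $\nu$ of order $m$ and excess $e>0$, we take high
powers. Let $H_q$ be the \emph{strip} obtained by gluing $2q$ shapes
$\nu,\nu^\top,\dots,\nu,\nu^\top$ in a row. It is planar and has $m+2qe$
vertices. It is simple because $U$ and $V$ span no edges. Let $R$ be the
set of at most $2m$ roots at its two ends; this set includes $U\cap V$. A
vertex outside $R$ is either a copy of an internal vertex of $\nu$, or a
copy of a vertex of $U\triangle V$ with its degree doubled. In the second
case its degree is at least four.

\subsection{General diagrams}

The next proof sweeps across a graph and gains a factor $\gamma$ each time
a vertex is exchanged for a neighbor. Sequences of such exchanges are known
in the theory of minimum rank as zero forcing \cite{AIM08}.

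\begin{lemma}\label{lem:force}
Let $H$ be a simple planar graph on $N$ vertices, and let $R$ contain all
its vertices of degree at most two. For every fixed labeling of $R$,
averaging over the other labels gives
\[
 \Big|\E\prod_{ab\in E(H)}F_{\phi(a)\phi(b)}\Big|
 \le B^{3N}\gamma^{N/6-2|R|}.
\]
\end{lemma}

\begin{proof}
We claim that for every nonempty $Y\subseteq V(H)\setminus R$, some vertex
has between one and five neighbors in $Y$. If $Y$ spans an edge, take a
vertex of minimum degree in a nontrivial component of $H[Y]$. Otherwise let
$Y'$ be the set of neighbors of $Y$, and let $s$ be the number of edges
between $Y$ and $Y'$. These edges form a bipartite planar graph, so
$3|Y|\le s<2|Y|+2|Y'|$. Hence $s<6|Y'|$, which proves the claim.

Start with $Y=V(H)\setminus R$. While $Y$ is nonempty, choose a vertex $a$
as in the claim and a neighbor $b\in Y$, record the pair $(a,b)$, and
remove $a$ and all its neighbors from $Y$. Each step removes at most six
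vertices, and no $a$ is chosen twice. Discard the pairs with $a\in R$. This
leaves edges $a_1b_1,\dots,a_tb_t$ disjoint from $R$, with
$t\ge N/6-2|R|$, such that for $i<i'$ the vertex $b_{i'}$ is neither equal
nor adjacent to $a_i$.

Put $S_0=V(H)\setminus\{b_1,\dots,b_t\}$ and
$S_i=(S_{i-1}\setminus\{a_i\})\cup\{b_i\}$. Note that $a_i\in S_{i-1}$, so
each vertex belongs to $S_i$ for a nonempty interval of indices $i$. If two
vertices have disjoint intervals, then they are $a_i$ and $b_{i'}$ with
$i\le i'$, and they are adjacent only if $i=i'$. So every edge other than
the $a_ib_i$ lies inside some $S_i$, and we assign it to one such index.
The average is then
\[
 \langle1,\,D_0F_1D_1\cdots F_tD_t\,1\rangle .
\]
Here $D_i$ acts on functions of the labels of $S_i\setminus R$, multiplying
by the factors of the edges assigned to $i$. The operator $F_i$ applies
$F/|\Omega|$ to replace the coordinate $b_i$ by $a_i$. With respect to
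$\|\cdot\|_2$, we have $\|F_i\|\le\gamma$ and $\prod_i\|D_i\|\le B^{3N}$.
\end{proof}

\begin{lemma}\label{lem:adm}
The bounds \eqref{eq:A1} and \eqref{eq:A2} hold with $K=\gamma^{-2}$ and
$\delta=k\theta$, where $\theta=B^3\gamma^{1/6}$.
\end{lemma}

\begin{proof}
Internal vertices have degree at least three. So Lemma~\ref{lem:force}
gives $|f_\alpha|\le\theta^N\gamma^{-2j}$, and \eqref{eq:A1} follows from
\eqref{eq:avg} because $\lambda\le k$.

Let $\nu$ be reduced, of order $m$ and excess $e>0$. A nonzero entry of
$(T_\nu T_\nu^\top)^q$ is $|\Omega|^{-2qe}$ times a sum over the labelings
of the at most $2qe$ vertices of $H_q$ outside $R$. Applying
Lemma~\ref{lem:force} to $H_q$, we get
\[
 \|T_\nu\|^{2q}\le\operatorname{Tr}\big((T_\nu T_\nu^\top)^q\big)
 \le|\Omega|^m\gamma^{-4m}\theta^{m+2qe}.
\]
Letting $q\to\infty$ gives $\|T_\nu\|\le\theta^e$. Since $\gamma\le\theta$,
Lemma~\ref{lem:peel} yields \eqref{eq:A2}.
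\end{proof}

\subsection{Bipartite diagrams}

From now on $B=1$. For bipartite diagrams of internal degree at least four,
every internal vertex gains a full factor $\gamma$.

\begin{lemma}\label{lem:even}
Let $\alpha$ be a bipartite diagram with $I$ internal vertices, all of
degree at least four.
\begin{itemize}
\item[(a)] $\|f_\alpha\|_2\le\gamma^I$.
\item[(b)] If $\alpha$ is a middle shape of excess $e$, then
$\|T_\alpha\|\le\gamma^e$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) We use induction on $I$, the case $I=0$ being clear. Deleting the edges
between roots, and then the isolated roots, does not decrease
$\|f_\alpha\|_2$. After these deletions some root has degree one.
Otherwise, gluing $\alpha$ to its mirror image along all its roots would
give a simple bipartite planar graph of minimum degree at least four,
contrary to Euler's formula. Delete a root of degree one and extend one of
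its legs to its neighbor. The new diagram $\alpha'$ satisfies the
hypothesis and has $I-1$ internal vertices. The function $f_\alpha$ is
obtained by applying $F/|\Omega|$ to one coordinate of $f_{\alpha'}$, so
$\|f_\alpha\|_2\le\gamma\|f_{\alpha'}\|_2$.

(b) It suffices to show that the reduced shape $\nu$ given by
Lemma~\ref{lem:peel} has excess zero. Suppose not. Let $m$ be its order,
and take $q=4m+2$. The strip $H_q$ is bipartite, and all its vertices
outside $R$ have degree at least four.

If some vertex of $U\cap V$ is not isolated in $\nu$, then its degree in
$H_q$ is at least $2q$. Writing $N'$ for the number of vertices of the
strip, we find at least $2(N'-2m)+q>2N'$ edges, a contradiction.

Otherwise delete $U\cap V$, and let $N'$ count the remaining vertices of
the strip. The $q+1$ copies of the topmost remaining left root lie on the
top face and belong to the same color class. Join a new vertex to all of
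them. We obtain a simple bipartite planar graph with $N'+1$ vertices and at
least $2(N'-2m)+q+1>2(N'+1)$ edges, again a contradiction.
\end{proof}

Finally, we show that sums of the operators are close to scalars in
operator norm.

\begin{lemma}\label{lem:sum}
In the setting of the proof of Theorem~\ref{thm:biclique}, the operator
$\Delta=\sum_vg(v)X_v-k\,\E g$ satisfies $\|\Delta\|\le k/144$.
\end{lemma}

\begin{proof}
By \eqref{eq:avg}, a diagram with $j$ legs and $N$ vertices contributes
\[
 k^N\,\E\Big[f_\alpha\prod_{a\text{ root}}g(\phi(a))\Big]
\]
to $\tau((\sum_vg(v)X_v)^j)$. An isolated root with exactly one leg gives
the factor $k\,\E g$, and such roots can be inserted or removed freely. By
inclusion--exclusion, $\tau(\Delta^j)$ is the sum over the diagrams that
have no such root. We may assume that $\alpha$ satisfies the hypothesis of
Lemma~\ref{lem:even}. We may also assume that no two roots are adjacent,
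since $F$ vanishes between labels in the support of $g$.

Let $\alpha$ have $I$ internal vertices and $r=r_0+r_1+r_2$ roots, of which
$r_0$ are isolated, $r_1$ have degree one and $r_2$ have larger degree.
Each isolated root has at least two legs, so $r_0\le j/2$. We also have
$r_2\le2I$. To see this when $r_2>0$, join these $r_2$ roots along their
legs to a new vertex outside the disk. The edges at these roots form a
bipartite planar graph, so $3r_2\le2(r_2+I+1)-4$.

Average over the labels of the roots of degree one. Let $h=Fg/|\Omega|$, so
that $\|h\|_2\le\gamma$ and $\|h\|_\infty\le\eps$. An internal vertex
adjacent to $p\ge1$ of these roots receives the factor $h^p$, and
$\|h^p\|_2\le\gamma\eps^{p-1}$. Suppose that there are $I'\le I$ such
internal vertices. Make them roots by extending legs, and apply
Cauchy--Schwarz and Lemma~\ref{lem:even}(a) to the remaining diagram. Since
$k\gamma=\eps^4$ and $1/k\le\eps$, the contribution of $\alpha$ is in
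absolute value at most
\[
 k^{r+I}\,\gamma^{I'}\eps^{r_1-I'}\,\gamma^{I-I'}
 \le k^j\eps^{\,j-r+r_1+3I}
 \le k^j\eps^{\,j-r_0+I}
 \le k^j\eps^{\,j/2+I}.
\]
At most $12^{5j+3I+1}$ diagrams have $j$ legs and $I$ internal vertices.
Summing over $I$ with $\eps=12^{-14}$ gives
$|\tau(\Delta^j)|\le24(k/144)^j$. As the trace is faithful,
$\|\Delta\|=\lim_j\tau(\Delta^{2j})^{1/(2j)}\le k/144$.
\end{proof}

\appendix
\section{Standard Facts on Planar Graphs and Traces}\label{app}

By Euler's formula, a simple planar graph on $N\ge3$ vertices has at most
$3N-6$ edges, and at most $2N-4$ if it is bipartite. Tutte \cite{Tut63}
showed that the number of rooted connected planar maps with $s$ edges is
$2\cdot3^s(2s)!/(s!\,(s+2)!)$, which is at most $12^s$.

\begin{lemma}\label{lem:count}
At most $12^{3N+2j+1}$ diagrams have $j$ legs and at most $N$ vertices.
\end{lemma}

\begin{proof}
For $j=0$ the only diagram is empty. Otherwise choose a drawing, and
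include the legs and the boundary circle as edges. By (C) this is a
connected map, and it has at most $3N+2j$ edges. When rooted at the
clockwise arc leaving the first boundary point, the map determines the
diagram.
\end{proof}

\begin{lemma}[GNS construction]\label{lem:gns}
Let $\tau$ be a linear functional on noncommutative polynomials in
self-adjoint variables, with $\tau(1)=1$, $\tau(p^*p)\ge0$ and
$\tau(pq)=\tau(qp)$. Suppose that $\tau(x_v^{2j})\le C\kappa^{2j}$ for all
$v$ and $j$. Then $\tau$ is the moment functional of self-adjoint elements
of norm at most $\kappa$ in a tracial von Neumann algebra.
\end{lemma}

\subsection{Additional Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:gns}]
Let $\tau(p^*p)=1$, and let $j$ be a power of two. Repeated use of
Cauchy--Schwarz gives
\[
 \tau(p^*x_v^2p)^j\le\tau(p^*x_v^{2j}p)
 \le\tau(x_v^{4j})^{1/2}\,\tau((pp^*)^2)^{1/2}.
\]
Letting $j\to\infty$, we get $\tau(p^*x_v^2p)\le\kappa^2$. So left
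multiplication by $x_v$ is a self-adjoint operator of norm at most $\kappa$
on the Hilbert space defined by $\langle p,q\rangle=\tau(p^*q)$. The
polynomial $1$ is a cyclic trace vector for the von Neumann algebra that
these operators generate. It therefore defines a faithful normal trace.
\end{proof}

We finish with the example showing that Theorem~\ref{thm:clique} fails for
commutative SOS, even at constant degree. The \emph{symplectic graph} has
vertex set $\mathbb F_2^{2m}$, so that $n=4^m$. Two vertices $a,b$ are
adjacent if $\langle a,b\rangle=1$ for a fixed nondegenerate alternating
form.

\begin{proposition}\label{prop:symp}
The symplectic graph has $\|A\|\le\sqrt n+1$ and clique number at most
$\log_2n+1$. For every even $t\ge2$, its commutative SOS relaxation of
degree $2t$ has value $O_t(n^{1/t})$.
\end{proposition}

\begin{proof}
The matrix $\Id-A=((-1)^{\langle a,b\rangle})_{a,b}$ is a Hadamard matrix,
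which gives the norm bound. A clique of size $s$ has Gram matrix $J-\Id$
over $\mathbb F_2$. Its rank is at least $s-1$, so $s\le2m+1$.

If a nonempty clique $T$ has sum zero, then pairing the sum with an element
of $T$ shows that $|T|$ is odd. Hence two distinct $t$-sets with the same
sum never lie in a common clique. For $a\in\mathbb F_2^{2m}$, let $y_a$ be
the sum of the monomials $\prod_{v\in T}x_v$ over the $t$-sets $T$ with sum
$a$. Every feasible pseudoexpectation of degree $2t$ satisfies
$\tilde\E y_a^2=\tilde\E y_a$, and so $\tilde\E y_a\le1$. Summing over $a$
gives $\tilde\E\binom zt\le n$, where $z=\sum_vx_v$.

Put $z_0=\tilde\E z$. If $z_0$ is large enough in terms of $t$, then the
even-degree polynomial $\binom zt$ lies above its tangent at $z_0$ on the
whole real line. The difference is a nonnegative univariate polynomial, and
hence a sum of squares. Therefore
$\binom{z_0}t\le\tilde\E\binom zt\le n$, which gives $z_0=O_t(n^{1/t})$.
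\end{proof}

\end{document}
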